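\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hyb}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-Optimal Distributed Alignment on Symmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers agents that try to keep their values close together despite Gaussian drift, using relative measurements corrupted by Gaussian noise. Korman and Vacus proved that if every agent senses the average of the whole group, then a distributed weighted-average algorithm matches the best centralized algorithm. We extend their theorem to agents that sense only their neighbors in a connected network with symmetric weights.

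When the weights at each agent sum to one, as on any regular graph, an algorithm that knows nothing about the network keeps each agent's expected distance from its neighbors' average within a factor $\sqrt{9/8}<1.061$ of the centralized optimum, at all noise levels. This holds at steady state, and at every round if the initial spread is small. For approximating all symmetric convex costs simultaneously at steady state, we determine the worst-case loss up to a constant factor, given the noise levels and an interval containing the Laplacian spectrum. Cliques turn out to be the only symmetric networks with no loss. The lower bounds allow nonlinear algorithms with unlimited memory. Finally, we address two questions of Korman and Vacus: their algorithm minimizes the expected diameter on the clique, and sampling $k$ random agents per round loses a factor of at most $\sqrt{1+1/k}$ against a central controller with the same samples, at steady state.
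\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Clocks in a sensor network and headings in a flock drift apart unless they are corrected, and the corrections rely on imprecise comparisons with others. A basic issue is how much such a group loses when every member acts on its own observations alone.

Korman and Vacus \cite{KV} found a setting in which nothing is lost. Each agent receives a noisy measurement of its deviation from the average of all other agents, and moves by a suitable fraction of that measurement. At every round, the expected deviation of every agent is then as small as it would be under a master who sees all measurements.

Their proof depends on the symmetry of the clique. All patterns of disagreement are equally visible there, so a single weight corrects all of them optimally. When agents sense only a few neighbors, some patterns are far less visible than others, and a master can treat each one separately. This leads to three questions.
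\begin{itemize}
\item Does weighted averaging remain competitive on large, poorly connected networks?
\item Is it also competitive for global measures of cohesion, such as the diameter of the group?
\item On which networks can some distributed algorithm match the master exactly?
\end{itemize}

\subsection{The alignment problem on a network}

Let $I=\{1,\dots,n\}$, with $n\ge2$. A {\em network} is a family of weights $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, whose positive entries form a connected graph. Its Laplacian $L$ is defined by $(L\theta)_i=\sum_j w_{ij}(\theta_i-\theta_j)$. The network is {\em normalized} if $\sum_jw_{ij}=1$ for all $i$. In that case the eigenvalues of $L$ lie in $[0,2]$. Every connected $d$-regular graph with edge weights $1/d$ is a normalized network. A {\em clique} is a network in which all $w_{ij}$, $i\ne j$, are equal. The model of \cite{KV} is the normalized clique.

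Agent $i$ has position $\theta_i^{(t)}\in\R$ at round $t$, and its {\em stretch} is $\tb_i^{(t)}=-(L\theta^{(t)})_i$. It obtains a measurement $Y_i^{(t)}$, makes a move $d\theta_i^{(t)}$, and then drifts:
\begin{equation}\label{eq:model}
Y^{(t)}=-L\theta^{(t)}+N_m^{(t)},\qquad
\theta^{(t+1)}=\theta^{(t)}+d\theta^{(t)}+N_d^{(t)}.
\end{equation}
All coordinates of $\theta^{(0)}$, $N_m^{(t)}$ and $N_d^{(t)}$ are independent centered Gaussians, with positive variances $\sigma_0^2$, $\sigma_m^2$ and $\sigma_d^2$, respectively. We abbreviate
\[q=\sigma_d^2,\qquad r=\sigma_m^2,\qquad \eps=\sigma_d/\sigma_m.\]

An algorithm may depend on $L$, on the variances, and on a shared random seed $\omega$ that is independent of the variables above. In a {\em centralized} algorithm, $d\theta^{(t)}$ is any measurable function of $\omega,Y^{(0)},\dots,Y^{(t)}$. In a {\em distributed} algorithm, $d\theta_i^{(t)}$ is any measurable function of $\omega,Y_i^{(0)},\dots,Y_i^{(t)}$. The {\em weighted-average} algorithm $\W(\rho^{(t)})$ sets $d\theta_i^{(t)}=\rho^{(t)}Y_i^{(t)}$, for deterministic weights $\rho^{(t)}$.

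\begin{definition}[Cost]
The cost of Agent $i$ at round $t$ is $\C_i^{(t)}=\E|\tb_i^{(t)}|$. Its infimum over all centralized algorithms is denoted $\OPT_i^{(t)}$.
\end{definition}

We also use a more demanding criterion. Let $\Pi$ be the orthogonal projection onto $H=\one^\perp$, and let $x^{(t)}=\Pi\theta^{(t)}$ be the configuration seen from the center of mass. A Borel function $\Phi:H\to[0,\infty)$ is {\em bowl-shaped} if its sublevel sets are convex and symmetric about $0$. Examples are the absolute stretch of an agent, the diameter $\max_{i,j}|x_i-x_j|$, and the indicator that the diameter exceeds a threshold.

\begin{definition}[Approximate optimality]
An algorithm is {\em $\gamma$-optimal} at round $t$ if, for every bowl-shaped $\Phi$, its value of $\E\Phi(x^{(t)}/\gamma)$ is at most the value of $\E\Phi(x^{(t)})$ under every centralized algorithm. The {\em price} $\Gamma(L)$ of a network is the infimum of all $\gamma$ such that some distributed algorithm is $\gamma$-optimal at all sufficiently large rounds.
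\end{definition}

In particular, a $\gamma$-optimal algorithm minimizes all the costs $\C_i^{(t)}$ and the expected diameter up to a factor $\gamma$.

\subsection{Our results}

We begin with the weights that our algorithms use. For $\lambda>0$, let $p_0(\lambda)=\sigma_0^2$ and
\begin{equation}\label{eq:riccati}
p_{t+1}(\lambda)=q+\frac{r\,p_t(\lambda)}{r+\lambda^2p_t(\lambda)},\qquad
\rho_t(\lambda)=\frac{\lambda\,p_t(\lambda)}{r+\lambda^2p_t(\lambda)}.
\end{equation}
These will turn out to be the optimal variance and the ideal weight along an eigenvector of $L$ with eigenvalue $\lambda$. As $t\to\infty$ they converge to $p_\infty(\lambda)=q\ell(\lambda)/\lambda$ and $1/\ell(\lambda)$, where
\[\ell(\lambda)=\tfrac12\Big(\lambda+\sqrt{\lambda^2+4/\eps^2}\Big).\]

\begin{definition}[Tuned weighted average]
For $\nu>0$, let $\W^\star_\nu=\W(\rho_t(\nu))$.
\end{definition}

The algorithm $\W^\star$ of \cite{KV} is $\W^\star_{n/(n-1)}$. Their main result \cite[Theorem 4]{KV} says that it achieves $\C_i^{(t)}=\OPT_i^{(t)}$ on the normalized clique.

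\medskip\noindent{\bf Intuition: two extreme cases.}
The agents must use one weight for all eigenvectors. When measurements are poor this hardly matters, because $1/\ell(\lambda)\approx\eps$ for all $\lambda\le2$. When measurements are almost perfect, a fixed weight $\rho$ multiplies the optimal variance by $1/(1-(1-\rho\lambda)^2)$. The best compromise between a large clique ($\lambda\approx1$) and a single edge ($\lambda=2$) is $\rho=2/3$, which loses $9/8$ in both cases. Small eigenvalues lose much more, but they contribute little to the stretch.

\medskip\noindent{\bf One algorithm for all normalized networks.}
Our main theorem shows that no normalized network and no noise level is worse than these two examples. The algorithm is $\W^\star_{3/2}$, the optimal algorithm for a group of three agents. It depends neither on the network nor on $n$.

\begin{theorem}\label{thm:universal}
Run $\W^\star_{3/2}$ on any normalized network. If $\sigma_0^2\le p_\infty(2)$, then for every agent $i$ and every round $t$,
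\[\C_i^{(t)}\le\sqrt{9/8}\;\OPT_i^{(t)}.\]
For arbitrary $\sigma_0$, the inequality holds in the limit $t\to\infty$. No fixed weight depending only on the variances achieves a smaller limiting constant for all normalized networks and all noise levels.
\end{theorem}

Here $p_\infty(2)=\frac12\sigma_d\big(\sigma_d+\sqrt{\sigma_d^2+\sigma_m^2}\big)$, so the condition holds whenever $\sigma_0\le\sigma_d$.

\medskip\noindent{\bf All costs at every round.}
The next theorem contains the main result of \cite{KV}.

\begin{theorem}\label{thm:round}
Suppose that the nonzero eigenvalues of a network lie in $[a,b]$, with $a>0$. Then $\W^\star_{(a+b)/2}$ is $\gamma$-optimal at every round, where
\[\gamma^2=1+\frac{(b-a)^2}{4ab}\,\max\Big\{1,\frac{\sigma_0^2}{p_\infty(b)}\Big\}.\]
\end{theorem}

On the normalized clique we can take $a=b=n/(n-1)$, so $\gamma=1$ for every $\sigma_0$. Hence $\W^\star$ minimizes the expected diameter at every round, and also each of its tail probabilities. The question of the steady-state diameter was left open in \cite[Section 4]{KV}. As another example, on a non-bipartite $d$-regular Ramanujan graph with $d\ge3$ and $\sigma_0\le\sigma_d$, the theorem gives $\gamma=d/(d-2)$.

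\medskip\noindent{\bf The price at steady state.}
The bound of Theorem~\ref{thm:round} degenerates as $a\to0$. At steady state no spectral gap is needed, and we find the correct order of the loss. The algorithm remembers its last move. For $g,h>0$, Algorithm $\M(g,h)$ sets
\begin{equation}\label{eq:momentum}
d\theta_i^{(t)}=\frac{h-g}{h+g}\,d\theta_i^{(t-1)}+\frac{2}{h+g}\,Y_i^{(t)},\qquad d\theta_i^{(-1)}=0.
\end{equation}

\begin{theorem}\label{thm:price}
Let $0\le a\le b$ with $b>0$. Put $A=\ell(a)$, $B=\ell(b)$ and $\kappa=B/A$.
\begin{enumerate}
\item[(i)] Every network whose nonzero eigenvalues lie in $[a,b]$ satisfies
\[\Gamma(L)^2\le\min\Big\{\frac{(\kappa+1)^2}{4\kappa},\ \frac{\kappa}{\sqrt{2\kappa-1}}\Big\}\le1+\frac{(\kappa-1)^2}{\kappa^{3/2}}.\]
The two terms in the minimum are guaranteed by $\W(2/(A+B))$ and by $\M(B/\sqrt{2\kappa-1},B)$, respectively.
\item[(ii)] Some network whose nonzero eigenvalues lie in $[a,b]$ satisfies
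\[\Gamma(L)^2\ge1+10^{-7}\,\frac{(\kappa-1)^2}{\kappa^{3/2}}.\]
\end{enumerate}
\end{theorem}

For normalized networks we can take $[a,b]=[0,2]$, and the first bound becomes $(1+\sqrt{1+\eps^2})/2$. Thus, if $\sigma_d\le\sigma_m$, one fixed weight brings the steady-state expected diameter within $10\%$ of the centralized optimum on every connected regular graph, of any size.

\medskip\noindent{\bf Exact optimality requires a clique.}
Moves affect the measurements of neighbors, so agents could try to communicate by moving. Even this cannot close the gap.

\begin{theorem}\label{thm:clique}
For every network that is not a clique there is $c_L>0$, depending only on the network, such that every distributed algorithm satisfies
\[\limsup_{t\to\infty}\ \max_{i\in I}\frac{\C_i^{(t)}}{\OPT_i^{(t)}}\ge1+c_L\frac{\eps^2}{(1+\eps)^4}.\]
\end{theorem}

So $\Gamma(L)=1$ if and only if the network is a clique. Since $\kappa\le1+\eps(b-a)$, Theorems~\ref{thm:price} and~\ref{thm:clique} also give $\Gamma(L)=1+\Theta(\eps^2)$ as $\eps\to0$ on every other fixed network.

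\medskip\noindent{\bf Random samples.}
Korman and Vacus also ask about agents that observe a random subset of the group, and suggest that logarithmic samples may suffice \cite[Section 4]{KV}. Suppose that at each round each agent $i$ independently draws a uniform $k$-element subset $S_i^{(t)}$ of $I\setminus\{i\}$, and receives
\[Y_i^{(t)}=\tfrac1k\sum_{j\in S_i^{(t)}}\theta_j^{(t)}-\theta_i^{(t)}+N_{m,i}^{(t)}.\]
Its cost is that of \cite{KV}, namely its expected distance from the average of {\em all} other agents. We let the centralized algorithms that define $\OPT_i^{(t)}$ know all the sampled sets. Samples of constant size already give near-optimality.

\begin{theorem}\label{thm:samples}
In this model, for every $1\le k\le n-1$, there is a weighted-average algorithm with
\[\C_i^{(t)}\le\sqrt{(1+1/k)(1-1/n)}\;\OPT_i^{(t)}\qquad\text{for all }i\in I.\]
This holds at every round if $\sigma_0^2\le p_\infty(2)$. For arbitrary $\sigma_0$, the same constant bounds $\limsup_t\C_i^{(t)}/\OPT_i^{(t)}$.
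\end{theorem}

\subsection{Related works}

The closest work is \cite{KV}. From it we take the problem, the weights \eqref{eq:riccati}, and the use of the Kalman filter \cite{AM} as a benchmark. We pass to bowl-shaped costs through Anderson's inequality \cite{Anderson}. On the clique, that inequality and the analysis of \cite{KV} already settle the diameter question. The main work here concerns networks on which agents cannot reproduce the Kalman filter.

The steady-state error of linear consensus protocols under noise is well studied \cite{XBK,JO}, as are the limits of local linear feedback on large lattices \cite{BJMP,TMSB}. Those works optimize the error or determine its scaling. We compare it with the best centralized use of the same noisy measurements. Shin et al.\ \cite{Shin} approximate the centralized linear-quadratic regulator by sharing states within a growing radius, whereas our agents share nothing. Arbelaiz et al.\ \cite{Arbelaiz} and McCurdy, Collins and Jensen \cite{MCJ} give conditions under which continuous-time optimal gains are completely decentralized. The fact that the ideal weight becomes independent of $\lambda$ as $\eps\to0$ reflects that phenomenon.

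Algorithm \eqref{eq:momentum} is a form of Polyak's heavy-ball method \cite{Polyak}. Square-root dependence on a condition number also appears in the tracking of adversarially moving minimizers \cite{MBD}. Our lower bound on cycles uses the finite speed of information, as is common in distributed optimization \cite{Scaman}. Witsenhausen showed that nonlinear signaling can beat linear control \cite{W68}. The comparison with independent observations in Lemma~\ref{lem:window} is in the spirit of his static reduction \cite{W88}.

\section{Warm-up proofs}\label{sec:warm}

This section studies one eigenvector at a time. We will freely use that $\ell$ is convex on $[0,\infty)$, that $\ell(\lambda)/\lambda$ is decreasing, and that
\begin{equation}\label{eq:ell}
\ell^2=\lambda\ell+\eps^{-2},\qquad \tfrac12\le\ell'\le1,\qquad \max\{\lambda,1/\eps\}\le\ell\le\lambda+1/\eps .
\end{equation}
In particular, $p_\infty$ is decreasing, $\kappa a\le b$, and $\kappa\le1+\eps(b-a)$. Define
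\[\Lambda_t(\lambda)=r+\lambda^2p_t(\lambda),\qquad D_t(\lambda)=\lambda^2p_t(\lambda)^2/\Lambda_t(\lambda),\]
so that $p_{t+1}=p_t-D_t+q$ and $\rho_t=\sqrt{D_t/\Lambda_t}$. The following lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] For each $\lambda>0$, the sequence $p_t(\lambda)$ converges monotonically to $p_\infty(\lambda)$.
\item[(b)] For each $t$, the function $p_t$ is nonincreasing and $\Lambda_t$ is nondecreasing.
\item[(c)] If $\sigma_0^2\le p_\infty(2)$, then $D_t(\lambda)$ and $\lambda p_t(\lambda)$ are nondecreasing on $(0,2]$ for each $t$.
\end{enumerate}
\end{lemma}

Fix an orthonormal basis of $H$ consisting of eigenvectors of $L$. Under $\W(\rho^{(t)})$ or $\M(g,h)$, the coordinates of $x^{(t)}$ in this basis are independent centered Gaussians. Let $v_t(\lambda)$ be the variance of a coordinate with eigenvalue $\lambda$. Under $\W(\rho^{(t)})$, Eq.~\eqref{eq:model} gives
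\begin{equation}\label{eq:v}
v_0(\lambda)=\sigma_0^2,\qquad v_{t+1}(\lambda)=(1-\rho^{(t)}\lambda)^2v_t(\lambda)+(\rho^{(t)})^2r+q.
\end{equation}
The next lemma bounds the effect of tuning the weights to the wrong eigenvalue.

\begin{lemma}\label{lem:mismatch}
Let $0<\lambda<2\nu$ and $c(\lambda)=\dfrac{(\lambda-\nu)^2}{\lambda(2\nu-\lambda)}$. Under $\W^\star_\nu$, for every $t$:
\begin{enumerate}
\item[(a)] $v_t(\lambda)-p_t(\lambda)\le c(\lambda)\max_{s\le t}p_s(\lambda)$.
\item[(b)] $v_t(\lambda)-p_t(\lambda)\le c(\lambda)\,p_t(\nu)$, provided that $\lambda,\nu\le2$ and $\sigma_0^2\le p_\infty(2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=\lambda/\nu$, $\rho=\rho_t(\nu)$ and $y=\rho\nu\in(0,1)$. Subtracting \eqref{eq:riccati} from \eqref{eq:v} gives
\[v_{t+1}(\lambda)-p_{t+1}(\lambda)=(1-\xi y)^2\big(v_t(\lambda)-p_t(\lambda)\big)+S_t,\qquad
S_t=\Big(\rho\sqrt{\Lambda_t(\lambda)}-\sqrt{D_t(\lambda)}\Big)^2.\]
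Suppose that $S_t\le y(1-\xi)^2M_t$ at every round, for some positive nondecreasing sequence $M_t$. Since $c=c(\lambda)$ satisfies $(1-\xi)^2=c\,\xi(2-\xi)$, we have
\[c(1-\xi y)^2+y(1-\xi)^2=c\big(1-\xi^2y(1-y)\big)\le c.\]
Induction then gives $v_t(\lambda)-p_t(\lambda)\le cM_t$. It remains to bound $S_t$ in two ways.

(a) By Lemma~\ref{lem:mono}(b), $\rho_t(\lambda)/\lambda=p_t/\Lambda_t$ is nonincreasing in $\lambda$, and $\lambda\rho_t(\lambda)=1-r/\Lambda_t$ is nondecreasing. So $R=\rho/\rho_t(\lambda)$ lies between $\xi$ and $1/\xi$, and
\[S_t=\rho\lambda p_t(\lambda)\,(R+1/R-2)\le\rho\lambda p_t(\lambda)\,\frac{(1-\xi)^2}{\xi}=y(1-\xi)^2p_t(\lambda).\]
Take $M_t=\max_{s\le t}p_s(\lambda)$.

(b) We have $D_t(\nu)=y\,p_t(\nu)$ and
\[S_t=D_t(\nu)\Big(\sqrt{\Lambda_t(\lambda)/\Lambda_t(\nu)}-\sqrt{D_t(\lambda)/D_t(\nu)}\Big)^2.\]
On $(0,2]$ the functions $\Lambda_t$ and $D_t$ are nondecreasing, while $\Lambda_t/\lambda^2=p_t+r/\lambda^2$ and $D_t/\lambda^2=p_t^2/\Lambda_t$ are nonincreasing. Both square roots therefore lie between $1$ and $\xi$, and $S_t\le y(1-\xi)^2p_t(\nu)$. Take $M_t=p_t(\nu)$, which is nondecreasing in $t$ because $\sigma_0^2\le p_\infty(\nu)$.
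\end{proof}

The corresponding estimate for the algorithm with memory is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:momentum}
Let $\lambda>0$ and $\ell=\ell(\lambda)<2h$. Under $\M(g,h)$,
\[\lim_{t\to\infty}\frac{v_t(\lambda)}{p_t(\lambda)}\le\frac{g}{2\ell}+\frac{h^2}{2g(2h-\ell)}.\]
\end{lemma}

\section{Solving the alignment problem on a network}

\subsection{Applying the Kalman filter}

To cover random samples as well, in this subsection and the next we allow $L$ in \eqref{eq:model} to be replaced by any deterministic sequence of matrices $L_t$ with $L_t\one=0$. Let $P_0=\sigma_0^2\Pi$ and
\begin{equation}\label{eq:kalman}
\Lambda_t=L_tP_tL_t^\top+r\,\Id,\qquad K_t=P_tL_t^\top\Lambda_t^{-1},\qquad P_{t+1}=P_t-K_tL_tP_t+q\Pi.
\end{equation}
Let $\F_t$ be the $\sigma$-field generated by $\omega,Y^{(0)},\dots,Y^{(t-1)}$. The next lemma is the classical separation of estimation and control. Appendix~\ref{app:kalman} derives it with no integrability assumption on the moves.

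\begin{lemma}\label{lem:kalman}
Under any centralized algorithm we can write
\[x^{(t)}=m^{(t)}+e^{(t)},\qquad Y^{(t)}=Z^{(t)}-L_tm^{(t)},\]
where $m^{(t)}\in H$ is $\F_t$-measurable, and each of $e^{(t)}\sim\N(0,P_t)$ and $Z^{(t)}\sim\N(0,\Lambda_t)$ is independent of $\F_t$. Moreover, $m^{(0)}=0$ and
\begin{equation}\label{eq:m}
m^{(t+1)}=m^{(t)}-K_tZ^{(t)}+\Pi\,d\theta^{(t)}.
\end{equation}
\end{lemma}

\subsection{Optimality}

Anderson's inequality \cite{Anderson} states that $\Pr(X+z\in C)\le\Pr(X\in C)$ for every centered Gaussian vector $X$, symmetric convex set $C$ and vector $z$. Integrating over sublevel sets gives
\begin{equation}\label{eq:anderson}
\E\Phi(X+X')\ge\E\Phi(X)
\end{equation}
for every bowl-shaped $\Phi$ and every random vector $X'$ independent of $X$.

\begin{proposition}\label{prop:opt}
For every bowl-shaped $\Phi$, the minimum of $\E\Phi(x^{(t)})$ over centralized algorithms is $\E\Phi(e^{(t)})$. Furthermore:
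\begin{enumerate}
\item[(a)] An algorithm with $x^{(t)}\sim\N(0,\Sigma)$ and $\Sigma\preceq\gamma^2P_t$ is $\gamma$-optimal at round $t$.
\item[(b)] An algorithm that is $\gamma$-optimal at round $t$ satisfies $\E[x^{(t)}x^{(t)\top}]=P_t+\E[m^{(t)}m^{(t)\top}]\preceq\gamma^2P_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:kalman} and \eqref{eq:anderson}. It is attained by $d\theta^{(t)}=K_tY^{(t)}$, which keeps $m^{(t)}=0$ by \eqref{eq:m}. For (a), $e^{(t)}$ has the law of $x^{(t)}/\gamma$ plus an independent Gaussian vector, so \eqref{eq:anderson} applies again. For (b), use the functions $\Phi(x)=\ip ux^2$.
\end{proof}

\subsection{Kalman gain and error covariance on a network}

Now let $L_t=L$. By induction on \eqref{eq:kalman}, the matrices $P_t,\Lambda_t,K_t$ act on an eigenvector of $L$ with eigenvalue $\lambda>0$ as the scalars $p_t(\lambda),\Lambda_t(\lambda),\rho_t(\lambda)$. On $\one$ they act as $0,r,0$. Consequently,
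\begin{equation}\label{eq:limits}
\OPT_i^{(t)}=\sqrt{\tfrac2\pi(LP_tL)_{ii}},\qquad
\Lambda_t\to\Lambda:=q\,\ell(L)^2,\qquad K_t\to K:=\ell(L)^{-1}\Pi.
\end{equation}

\subsection{Algorithm $\W^\star_{3/2}$ is nearly optimal on normalized networks}

\begin{proof}(of Theorem~\ref{thm:universal}.)
Assume first that $\sigma_0^2\le p_\infty(2)$. Then $p_t(\lambda)$ is nondecreasing in $t$ for each $\lambda\le2$. Fix $t$, let $\tilde p=p_t(3/2)$, and define
\[G(\lambda)=\frac{9\lambda(1-\lambda)(2-\lambda)}{4(3-\lambda)(1+\lambda)}.\]
For $\nu=3/2$, the function $c$ of Lemma~\ref{lem:mismatch} satisfies $\lambda^2\big(c(\lambda)-\frac18\big)=\frac{1+\lambda}2G(\lambda)$. We claim that
\begin{equation}\label{eq:pointwise}
\lambda^2\big(v_t(\lambda)-\tfrac98p_t(\lambda)\big)\le\tilde p\,G(\lambda)\qquad\text{for }0<\lambda\le2.
\end{equation}

If $\lambda\le1$, then $G(\lambda)\ge0$ and $p_t(\lambda)\ge\tilde p$. By Lemma~\ref{lem:mismatch}(b), the left side is at most $\frac{1+\lambda}2G(\lambda)\tilde p\le G(\lambda)\tilde p$.

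If $1\le\lambda\le2$, then $G(\lambda)\le0$. By Lemma~\ref{lem:mismatch}(a), the left side is at most $\frac{1+\lambda}2G(\lambda)p_t(\lambda)$, so it suffices to check that $\frac{1+\lambda}2p_t(\lambda)\ge\tilde p$. For $\lambda\le3/2$ this holds because $p_t(\lambda)\ge\tilde p$. For $\lambda\ge3/2$, Lemma~\ref{lem:mono}(c) gives $\frac{1+\lambda}{2\lambda}\cdot\lambda p_t(\lambda)\ge\frac34\cdot\frac32\,\tilde p\ge\tilde p$. This proves \eqref{eq:pointwise}.

Since $G(0)=0$, the spectral decomposition of $L$ turns \eqref{eq:pointwise} into
\[\mathrm{Var}\big(\tb_i^{(t)}\big)-\tfrac98(LP_tL)_{ii}\le\tilde p\;G(L)_{ii}.\]
For $|z|\le1$,
\[G(1-z)=\frac{9z(1-z^2)}{4(4-z^2)}=\frac9{16}z-\frac{27}{16}\sum_{j\ge1}\frac{z^{2j+1}}{4^j}.\]
The matrix $\Id-L=(w_{ij})$ has zero diagonal and nonnegative entries. Substituting it for $z$ shows that $G(L)_{ii}\le0$. As $\tb_i^{(t)}$ is a centered Gaussian, \eqref{eq:limits} gives the first assertion.

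For any $\sigma_0$, the weights converge to $1/\ell(3/2)\in(0,2/3)$. By \eqref{eq:v}, for each $\lambda\in(0,2]$ the variance $v_t(\lambda)$ converges to a limit that does not depend on $\sigma_0$. The same is true of $p_t(\lambda)$, and the second assertion follows.

Finally, run $\W(\rho)$ on the normalized clique, where $\lambda=n/(n-1)$. By \eqref{eq:v}, the limiting variance is at least $q/(1-(1-\rho\lambda)^2)$, and it is infinite if $|1-\rho\lambda|\ge1$. The supremum of $|1-\rho\lambda|$ over $n$ is at least $\max\{|1-\rho|,|1-2\rho|\}\ge1/3$, while $p_\infty(\lambda)\le q(1+1/\eps)$. So the supremum of the limiting squared cost ratio is at least $\frac98/(1+1/\eps)$. Let $\eps\to\infty$.
\end{proof}

\subsection{Bowl-shaped costs}

\begin{proof}(of Theorem~\ref{thm:round}.)
For $\nu=(a+b)/2$ and $\lambda\in[a,b]$ we have $c(\lambda)\le(b-a)^2/(4ab)$. If $p_t(\lambda)$ is nondecreasing in $t$, then $\max_{s\le t}p_s(\lambda)=p_t(\lambda)$. Otherwise this maximum is $\sigma_0^2$, and $p_t(\lambda)\ge p_\infty(\lambda)\ge p_\infty(b)$. In both cases Lemma~\ref{lem:mismatch}(a) gives $v_t(\lambda)\le\gamma^2p_t(\lambda)$. Apply Proposition~\ref{prop:opt}(a).
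\end{proof}

\begin{proof}(of Theorem~\ref{thm:price}(i).)
The bound in Lemma~\ref{lem:momentum} is convex in $\ell$, so it suffices to evaluate it at $\ell=A$ and $\ell=B$. For $g=h=(A+B)/2$, the algorithm is $\W(2/(A+B))$ and both values equal $(\kappa+1)^2/(4\kappa)$. For $h=B$ and $g=B/\tau$, where $\tau=\sqrt{2\kappa-1}$, both values equal $\kappa/\tau$. Proposition~\ref{prop:opt}(a) gives the bound on $\Gamma(L)$. Lastly, since $\tau\ge\sqrt\kappa$,
\[\frac\kappa\tau-1=\frac{(\kappa-1)^2}{\tau(\kappa+\tau)}\le\frac{(\kappa-1)^2}{\kappa^{3/2}}.\qedhere\]
\end{proof}

\section{Limits of distributed algorithms}

\subsection{What two agents cannot know}

To keep $m^{(t)}$ small, the difference between the moves of agents $i$ and $j$ must follow $(KY^{(t)})_i-(KY^{(t)})_j$. Part of this quantity is hidden from both agents. The others can reveal it only by making $m^{(t)}$ large. The next lemma quantifies this conflict.

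Write $\one_i$ for the $i$th basis vector. For $i\ne j$, let $u=\one_i-\one_j$ and
\begin{equation}\label{eq:V}
V_{ij}=\min_{\alpha,\beta\in\R}\big|\Lambda^{1/2}(Ku-\alpha\one_i-\beta\one_j)\big|^2 .
\end{equation}
This is the conditional variance of $\ip u{KZ}$ given $Z_i$ and $Z_j$, for $Z\sim\N(0,\Lambda)$.

\begin{lemma}\label{lem:window}
Let $b$ be the largest eigenvalue of $L$ and let $y=b/\ell(b)$. For every distributed algorithm and all $i\ne j$,
\[\mu:=\limsup_{t\to\infty}\E|m^{(t)}|\ge\tfrac1{50}\min\Big\{\sigma_d,\sqrt{V_{ij}/y}\Big\}.\]
\end{lemma}

\begin{proof}
We may assume that $\mu<\sigma_d/4$ and that $\sigma:=\sqrt{V_{ij}/y}>0$. Let $T=\lceil1/y\rceil$, so that $1\le Ty\le2$. By \eqref{eq:limits}, $\|KL\|=y$ and $\|\Lambda^{-1/2}L\|=y/\sigma_d$. Below, $s$ ranges over $t,\dots,t+T-1$. Let
\[R_t=\sum_s\ip u{d\theta^{(s)}-K_sY^{(s)}}.\]
By Lemma~\ref{lem:kalman}, $R_t=\ip u{m^{(t+T)}-m^{(t)}+\sum_sK_sLm^{(s)}}$. Hence
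\begin{equation}\label{eq:Rupper}
\limsup_t\E|R_t|\le\sqrt2\,(2+Ty)\mu\le4\sqrt2\,\mu.
\end{equation}

For a lower bound on $\E|R_t|$, consider the sequences
\[\Hyb_k=(\omega,Y^{(0)},\dots,Y^{(k-1)},Z^{(k)},\dots,Z^{(t+T-1)}),\qquad t\le k\le t+T.\]
Each $Z^{(k)}$ is $\F_{k+1}$-measurable and independent of $\F_k$. Given $\F_k$, the laws of $\Hyb_k$ and $\Hyb_{k+1}$ thus differ only in the entry for round $k$. That entry has law $\N(0,\Lambda_k)$ in one and $\N(-Lm^{(k)},\Lambda_k)$ in the other, and it is independent of the later entries. These two Gaussians are at total variation distance at most $\frac12|\Lambda_k^{-1/2}Lm^{(k)}|$. Averaging and summing over $k$,
\begin{equation}\label{eq:tv}
\limsup_t d_{\mathrm{TV}}(\Hyb_t,\Hyb_{t+T})\le\frac{Ty\,\mu}{2\sigma_d}<\frac14.
\end{equation}

The definition of $R_t$, together with the rules of the algorithm, expresses $R_t$ as a function of $\Hyb_{t+T}$. Let $R'_t$ be the same function evaluated at $\Hyb_t$. Condition on $\F_t$ and on all $Z_i^{(s)},Z_j^{(s)}$. Because the algorithm is distributed, this fixes the moves of $i$ and $j$ that appear in $R'_t$. So $R_t'$ is conditionally Gaussian, with variance
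\[\sum_s\mathrm{Var}\big(\ip u{K_sZ^{(s)}}\mid Z_i^{(s)},Z_j^{(s)}\big)\ \longrightarrow\ T\,V_{ij}\ge\sigma^2.\]
Bounding the Gaussian density gives $\Pr(|R'_t|>\sigma/2)\ge1/2$ for large $t$. By \eqref{eq:tv}, $\Pr(|R_t|>\sigma/2)\ge1/4$ for large $t$, so $\E|R_t|\ge\sigma/8$. With \eqref{eq:Rupper}, this yields $\mu\ge\sigma/(32\sqrt2)\ge\sigma/50$.
\end{proof}

\subsection{Exact optimality requires a clique}

\begin{proof}(of Theorem~\ref{thm:clique}.)
Let $a$ and $b$ be the smallest and largest nonzero eigenvalues of $L$, and let $B=\ell(b)$. Since $L$ is not a multiple of $\Pi$, we have $n\ge3$ and $a<b$. In this proof, $c$ denotes positive constants that depend only on $L$.

On the space of symmetric matrices $Q$ with $Q\one=0$, consider the seminorm
\[\|Q\|_*=\max_{i\ne j}\Big(\sum_{l\ne i,j}(Q_{li}-Q_{lj})^2\Big)^{1/2}.\]
It vanishes exactly when all off-diagonal entries of $Q$ agree, that is, when $Q\in\R\Pi$. The difference between the extreme eigenvalues of $Q$ on $H$ is also a seminorm that vanishes on $\R\Pi$. By finite dimensionality, it is at most a constant times $\|Q\|_*$. Using $\ell'\ge1/2$, we obtain
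\[\|K\|_*\ge c\,\big(1/\ell(a)-1/B\big)\ge c/B^2.\]
Since $\Lambda\succeq r\,\Id$, Eq.~\eqref{eq:V} gives $V_{ij}\ge cr/B^4$ for some pair $i\ne j$. Also, $p_\infty(a)\le qB/a$ and $B\le b+1/\eps$. Lemma~\ref{lem:window} therefore implies
\begin{equation}\label{eq:mu}
\frac{\mu^2}{p_\infty(a)}\ge c\min\Big\{\frac1B,\frac1{\eps^2B^4}\Big\}\ge c\,\frac{\eps^2}{(1+\eps)^4}.
\end{equation}

To convert this into a cost, let $\psi(z)=\E|X+z|/\E|X|$ for a standard Gaussian $X$. The function $\psi$ is even, $\psi(0)=1$, and $\psi''(z)=e^{-z^2/2}$. Thus it is convex and $\psi(z)\ge1+\frac14\min\{z^2,1\}$. Put $s_{i,t}^2=(LP_tL)_{ii}\le b^2p_t(a)$. Lemma~\ref{lem:kalman} and Jensen's inequality give
\[\frac{\C_i^{(t)}}{\OPT_i^{(t)}}=\E\,\psi\Big(\frac{|(Lm^{(t)})_i|}{s_{i,t}}\Big)\ge\psi\Big(\frac{\E|(Lm^{(t)})_i|}{s_{i,t}}\Big).\]
Since $|Lm^{(t)}|\ge a|m^{(t)}|$, at each round some agent has $\E|(Lm^{(t)})_i|\ge\frac an\E|m^{(t)}|$. Taking the upper limit and using \eqref{eq:mu} completes the proof.
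\end{proof}

\subsection{The worst-case price}

\begin{proof}(of Theorem~\ref{thm:price}(ii).)
In each of two cases we construct a network, and consider a distributed algorithm that is $\gamma$-optimal on it at all large rounds.

\medskip\noindent{\em Case 1: $\sqrt\kappa\le120$.}
Take $n=4$, $a'=(a+b)/2$, $\phi=\frac12(1,-1,1,-1)^\top$, and
\[L=b\Pi-(b-a')\phi\phi^\top.\]
The off-diagonal entries are negative, so this is a network. Its nonzero eigenvalues are $a',b,b$. Let $y=b/B$ and $\eta=1-\ell(a')/B$. Convexity of $\ell$ gives $\eta\ge\frac12(1-1/\kappa)$, and $\ell'\le1$ gives $\eta\le y\le1$.

We have $K=\Pi/B+(\eta/\ell(a'))\phi\phi^\top$ and $\Lambda\succeq q\ell(a')^2\Pi$. For $(i,j)=(1,2)$, the vector $Ku-\alpha\one_1-\beta\one_2$ has inner product $\eta/(\sqrt2\,\ell(a'))$ with the unit vector $(\one_3-\one_4)/\sqrt2\in H$. Hence $V_{12}\ge q\eta^2/2$. As $\eta^2/(2y)\le1$ and $p_\infty(b)=q/y$, Lemma~\ref{lem:window} gives $\mu^2\ge\eta^2p_\infty(b)/5000$.

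On the other hand, $a'\ge b/2$ implies $p_\infty(a')\le2p_\infty(b)$. Taking traces in Proposition~\ref{prop:opt}(b) gives $\mu^2\le4(\gamma^2-1)p_\infty(b)$. Therefore
\[\gamma^2-1\ge\frac{(1-1/\kappa)^2}{80000}\ge10^{-7}\frac{(\kappa-1)^2}{\kappa^{3/2}}.\]

\medskip\noindent{\em Case 2: $\sqrt\kappa>120$.}
Let $T=\lfloor\sqrt\kappa/6\rfloor$, and take the cycle on $n=6T$ agents with edge weights $b/4$. Its nonzero eigenvalues are $\lambda=b\sin^2(\pi j/n)$ for $0<j<n$, and they satisfy $b\ge\lambda\ge4b/n^2\ge4b/\kappa\ge a$. Moreover, $1/\eps\le b/(\kappa-1)\le2b/\kappa\le\lambda/2$. By \eqref{eq:ell}, $p_\infty(\lambda)\le3q/2$.

Let $J^+=\{1,\dots,3T\}$ be one half of the cycle. Let $J=\{T+1,\dots,2T\}$ and $J'=\{4T+1,\dots,5T\}$ be the middle thirds of the two halves, and let $f=\one_J-\one_{J'}\in H$ be the difference of their indicator vectors. Then $\lim_tf^\top P_tf\le3qT$.

Fix $t$. For $t\le s<t+T$, let $\xi_s\sim\N(0,q/(3T))$ be the average of $N_d^{(s)}$ over $J^+$. Consider a second execution in which each such $N_d^{(s)}$ is replaced by $N_d^{(s)}-\xi_s\one_{J^+}$, with all other randomness unchanged. This execution is independent of the $\xi_s$.

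Define the {\em depth} of an agent as its distance to the opposite half. We claim that, for $0\le k\le T$, an agent of depth at least $k$ receives the same measurements in both executions before round $t+k$. This is clear for $k\le1$, as the executions have the same positions up to round $t$. Suppose it holds for some $1\le k<T$. Agents of depth at least $k$ then make the same moves before round $t+k$. So their positions at round $t+k$ differ between the executions by $\sum_{s=t}^{t+k-1}\xi_s$ in $J^+$, and by $0$ outside $J^+$. An agent of depth at least $k+1$ and its two neighbors lie in the same half and have depth at least $k$. Its measurement at round $t+k$ is therefore unchanged, which proves the claim.

All agents in $J\cup J'$ have depth greater than $T$. Thus $\ip f{x^{(t+T)}}$ equals $T\sum_s\xi_s$ plus a variable independent of the $\xi_s$, and
\[\E\ip f{x^{(t+T)}}^2\ge T^2\cdot T\cdot\frac q{3T}=\frac{qT^2}3.\]
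Letting $t\to\infty$ in Proposition~\ref{prop:opt}(b) gives $\gamma^2\ge T/9$. Hence
\[\gamma^2-1\ge\frac{\sqrt\kappa}{54}-\frac{10}9\ge\frac{\sqrt\kappa}{108}\ge\frac{(\kappa-1)^2}{108\,\kappa^{3/2}}.\qedhere\]
\end{proof}

\section{Discussion and Future Work}

Among symmetric networks, the exact optimality found by Korman and Vacus belongs to cliques alone. Its approximate form holds much more widely. On every normalized network, pooling all measurements improves an agent's steady-state cost by a factor of at most $\sqrt{9/8}$. For normalized networks and global costs, the gain is also small unless the drift is large compared with the measurement noise.

The constant $\sqrt{9/8}$ is sharp for fixed weights chosen without knowledge of the network. We do not know the best constant for general distributed algorithms. Likewise, Theorem~\ref{thm:price}(ii) concerns the worst network and all bowl-shaped costs together, and the loss for the diameter alone could be smaller.

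Our analysis of fixed networks uses symmetric weights and identical Gaussian noise at all agents. It does not cover plain neighbor averages on irregular graphs, where the weights are not symmetric. That seems the most natural next case.

\appendix

\section{Proof of Lemma~\ref{lem:kalman}}\label{app:kalman}

Let $\tilde x^{(t)}$ and $\tilde Y^{(t)}$ be the configuration and the measurements obtained from the same noise when all moves are zero. Put
\[\hat x^{(t)}=\E[\tilde x^{(t)}\mid\tilde Y^{(0)},\dots,\tilde Y^{(t-1)}],\qquad e^{(t)}=\tilde x^{(t)}-\hat x^{(t)},\qquad Z^{(t)}=\tilde Y^{(t)}+L_t\hat x^{(t)}.\]
The Kalman filter for this uncontrolled Gaussian system \cite{AM} gives $\hat x^{(t+1)}=\hat x^{(t)}-K_tZ^{(t)}$. It also shows that $e^{(t)}\sim\N(0,P_t)$ and $Z^{(t)}\sim\N(0,\Lambda_t)$ are independent of $\tilde Y^{(0)},\dots,\tilde Y^{(t-1)}$. The whole uncontrolled system is independent of $\omega$.

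For the given algorithm, let $U^{(t)}=\Pi\sum_{s<t}d\theta^{(s)}$. Then $x^{(t)}=\tilde x^{(t)}+U^{(t)}$ and $Y^{(t)}=\tilde Y^{(t)}-L_tU^{(t)}$. Since $U^{(t)}$ is $\F_t$-measurable, induction shows that $\F_t$ is also generated by $\omega,\tilde Y^{(0)},\dots,\tilde Y^{(t-1)}$. The lemma follows with $m^{(t)}=\hat x^{(t)}+U^{(t)}$. \qed

\section{More results on a single eigenvector}\label{app:scalar}

\begin{proof}(of Lemma~\ref{lem:mono}.)
(a) The map $p\mapsto q+rp/(r+\lambda^2p)$ is increasing, concave, bounded, and positive at $0$. So it has a unique positive fixed point, to which its iterates converge monotonically. By \eqref{eq:ell}, $q\ell(\lambda)/\lambda$ is a fixed point.

(b) Use induction on $t$, with the identities
\[p_{t+1}=q+\Big(\frac1{p_t}+\frac{\lambda^2}r\Big)^{-1},\qquad
\lambda^2p_{t+1}=\lambda^2q+\Big(\frac1{\lambda^2p_t}+\frac1r\Big)^{-1}.\]

(c) For $\lambda\le2$ we have $\sigma_0^2\le p_\infty(\lambda)$, so $q-D_t=p_{t+1}-p_t\ge0$. Subtracting consecutive instances of \eqref{eq:riccati} gives
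\[q-D_{t+1}=(q-D_t)\,\frac{r^2}{\Lambda_t\Lambda_{t+1}}.\]
The function $D_0=\sigma_0^4/(\sigma_0^2+r/\lambda^2)$ is nondecreasing in $\lambda$. By (b) and induction, $q-D_t$ is nonincreasing on $(0,2]$ for every $t$. Finally, $\lambda p_t=\sqrt{D_t\Lambda_t}$.
\end{proof}

\begin{proof}(of Lemma~\ref{lem:momentum}.)
Let $\beta=(h-g)/(h+g)$, $\rho=2/(h+g)=(1+\beta)/h$, and $\zeta=1-\lambda/h$. Let $X_t$, $n_{d,t}$ and $n_{m,t}$ be the coordinates of $x^{(t)}$, $N_d^{(t)}$ and $N_m^{(t)}$ along the eigenvector. Eliminating the moves from \eqref{eq:model} and \eqref{eq:momentum} gives, for $t\ge1$,
\[X_{t+1}=(1+\beta)\zeta X_t-\beta X_{t-1}+n_{d,t}-\beta n_{d,t-1}+\rho\,n_{m,t}.\]
This recursion is stable because $|\beta|<1$ and $|\zeta|<1$. When it is driven by unit white noise, the Yule--Walker equations give lag-one correlation $\zeta$ and stationary variance $1/((1-\beta^2)(1-\zeta^2))$. By linearity,
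\[\lim_tv_t(\lambda)=\frac{q(1+\beta^2-2\beta\zeta)+\rho^2r}{(1-\beta^2)(1-\zeta^2)}
=\frac q{2\lambda}\Big(g+\frac{h(\lambda h+2\eps^{-2})}{g(2h-\lambda)}\Big).\]
Since $\eps^{-2}=\ell^2-\lambda\ell$ and $\lambda\le\ell<2h$,
\[\frac{h(\lambda h+2\eps^{-2})}{2h-\lambda}=\ell^2+\frac{\lambda(h-\ell)^2}{2h-\lambda}\le\ell^2+\frac{\ell(h-\ell)^2}{2h-\ell}=\frac{\ell h^2}{2h-\ell}.\]
Dividing by $p_\infty(\lambda)=q\ell/\lambda$ gives the result.
\end{proof}

\section{Random samples: proof of Theorem~\ref{thm:samples}}

The measurements have the form \eqref{eq:model}, with independent random matrices $L_t$ that satisfy $L_t\one=0$. The matrices $\E L_t$ and $\E[L_t^\top L_t]$ annihilate $\one$ and are invariant under relabeling the agents, so they are multiples of $\Pi$. Their traces are $n$ and $n(1+1/k)$. Hence
\[\E L_t=\lambda\Pi,\qquad\E[L_t^\top L_t]=\nu^2\Pi,\qquad\text{where }\lambda=\tfrac n{n-1},\quad\nu^2=\lambda(1+\tfrac1k)\le4.\]
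Let $1+\chi=\nu^2/\lambda^2=(1+1/k)(1-1/n)\ge1$. Write $p_t=p_t(\nu)$ and $F(v)=rv/(r+\nu^2v)$, so that $p_{t+1}=q+F(p_t)$. The cost of an agent is a fixed multiple of $\E|\ip u{x^{(t)}}|$ for some unit vector $u\in H$.

\paragraph{Centralized algorithms.}
Condition on all sampled sets, so that Proposition~\ref{prop:opt} applies. Let $J_t$ be the inverse of $P_t$ on $H$. By \eqref{eq:kalman} and the matrix inversion lemma, $J_{t+1}=\varphi(J_t+L_t^\top L_t/r)$, where $\varphi(z)=z/(1+qz)$ is increasing and concave. Apply Jensen's inequality, first in the spectral decomposition and then over the sets:
\[\E\ip u{J_{t+1}u}\le\varphi\big(\E\ip u{J_tu}+\nu^2/r\big).\]
Since $1/p_{t+1}=\varphi(1/p_t+\nu^2/r)$, induction gives $\E\ip u{J_tu}\le1/p_t$. By the Cauchy--Schwarz and Jensen inequalities, every centralized algorithm satisfies
\[\E|\ip u{x^{(t)}}|\ge\sqrt{\tfrac2\pi}\;\E\big[\ip u{P_tu}^{1/2}\big]\ge\sqrt{\tfrac2\pi}\;\E\big[\ip u{J_tu}^{-1/2}\big]\ge\sqrt{2p_t/\pi}.\]

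\paragraph{The weighted-average algorithm.}
Define $v_0=\sigma_0^2$, $\rho^{(t)}=\lambda v_t/(r+\nu^2v_t)$, and
\[v_{t+1}=\big(1-2\rho^{(t)}\lambda+(\rho^{(t)}\nu)^2\big)v_t+(\rho^{(t)})^2r+q=q+\frac{\chi v_t+F(v_t)}{1+\chi}.\]
Under $\W(\rho^{(t)})$,
\[x^{(t+1)}=\Pi(\Id-\rho^{(t)}L_t)x^{(t)}+\Pi\big(\rho^{(t)}N_m^{(t)}+N_d^{(t)}\big).\]
The matrix $L_t$ is independent of $x^{(t)}$, and $\Pi$ is a contraction. So induction gives $\E|x^{(t)}|^2\le(n-1)v_t$. By symmetry, $\E[x^{(t)}x^{(t)\top}]$ is a multiple of $\Pi$, whence $\E\ip u{x^{(t)}}^2\le v_t$. Given the sets, $x^{(t)}$ is a centered Gaussian. Jensen's inequality thus yields $\E|\ip u{x^{(t)}}|\le\sqrt{2v_t/\pi}$.

\paragraph{Comparison.}
If $\sigma_0^2\le p_\infty(2)$, then $p_t$ is nondecreasing, since $\nu\le2$. We show by induction that $v_t\le(1+\chi)p_t$. This holds at $t=0$. If it holds at $t$, then $F(v_t)\le(1+\chi)F(p_t)$, and so
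\[v_{t+1}\le q+\chi p_t+F(p_t)=\chi p_t+p_{t+1}\le(1+\chi)p_{t+1}.\]
This proves the bound at every round. Finally, the map $v_t\mapsto v_{t+1}$ is increasing, concave and positive at $0$, and its slope at infinity is less than $1$. So $v_t$, like $p_t$, converges to a limit that does not depend on $\sigma_0$. This proves the assertion for arbitrary $\sigma_0$. \qed

\end{document}
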